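\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HX}{\mathcal{H}_{\mathcal{X}}}
\newcommand{\HZ}{\mathcal{H}_{\mathcal{Z}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}

\title{The Two-Sample Minimax Rate of\\ Kernel Instrumental Variable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel instrumental variable regression (KIV) learns a causal relationship from $n$ observations of input and instrument and $m$ observations of output and instrument. Existing guarantees reach the optimal rate in $m$ only when $n$ is polynomially larger than $m$; the original theorem needs $n>m^3$. We determine the minimax rate as a function of both sample sizes, with matching upper and lower bounds and no logarithmic factors. It is the sum of the classical rate and a second term, which is the cost of having many weak instruments. The rate is attained by a closed form estimator that uses the stage 1 conditional mean embedding as an instrument rather than as a regressor. We deduce the smallest sufficient order of $n$ and the exact condition under which $n\asymp m$ is enough. Under the original hypotheses that order is always below $m^2$. We also prove that unmodified KIV is optimal with $n\asymp m$ when stage 1 is sufficiently smooth.
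\end{abstract}

\section{Introduction}

When an input $X$ and an output $Y$ share an unobserved cause, regression of $Y$ on $X$ does not recover the effect of $X$. An instrument $Z$ supplies the equation $\E[Y|Z]=\E[h(X)|Z]$ for the structural function $h$. Both the left side and the operator on the right side must be learned, often from different data sets.

Singh, Sahani and Gretton \cite{ssg} solve this equation by two kernel ridge regressions. Stage 1 learns the operator from $n$ pairs $(X,Z)$, and stage 2 learns $h$ from $m$ pairs $(Y,Z)$. Their main result \cite[Theorem 4]{ssg} bounds the excess error by
\begin{equation}\label{old}
m^{-\frac{bc}{bc+1}}+n^{-\frac{c_1-1}{c_1+1}\cdot\frac{c}{c+1}},
\end{equation}
where $c_1,c\in(1,2]$ measure smoothness in the two stages and $b$ measures eigenvalue decay. The first term is optimal. The second is negligible only if $n>m^3$, and for $n=m$ it is never better than $m^{-2/9}$.

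In the present work we show that, under the same hypotheses, the minimax rate is
\begin{equation}\label{new}
N^{-\frac{bc}{bc+1}}+(nN)^{-\frac{c}{c+1+1/c_1}},\qquad N:=\min(n,m).
\end{equation}
For $n=m$ this is always faster than $m^{-2/3}$. Our theorems (Section~\ref{sec:cons}) are more general than \eqref{new}. They take advantage of capacity conditions in either stage, allow a misspecified stage 1, and hold in a scale of stronger norms. Under a link condition that scale includes the $L^2$ norm of $X$.

The upper bound rests on the observation that the stage 1 estimate need not be accurate. It need only be correlated with the truth, provided that it is used as an instrument on fresh data (Section~\ref{sec:alg}). Its error then inflates the variance without causing a bias of the same order. The lower bound shows that no estimator avoids this inflation, even if $(X,Y,Z)$ are observed jointly.

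\section{Related work}

The closest results are the refinements of \cite{ssg} by Meunier, Li, Christensen and Gretton \cite{meunier} and by Baquet and Van Bever \cite{baquet}. Both prove strong norm rates that are optimal in $m$ once $n\geq m^{\chi}$ for some $\chi>1$. Write $s\geq c_1$ for the stage 1 smoothness relative to dimension, defined in Hypothesis~\ref{h:1}. In the identified, well specified case with a polynomial link, the bound of \cite[Proposition 7]{baquet} translates into the second row below.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Result & Estimator & Exponent $\chi$ that the bound requires\\ \hline
\cite[Theorem 4]{ssg} & KIV & $\frac{c_1+1}{c_1-1}\cdot\frac{c+1}{c+1/b}$\\
\cite[Proposition 7]{baquet} & KIV with spectral filters & at least $\frac{s+1}{s}\cdot\frac{c+1}{c+1/b}$\\
Theorem~\ref{t:kiv} & KIV & $\max\big\{1,\frac{(c+1)/2+c/s}{c+1/b}\big\}$\\
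Theorem~\ref{t:rate} with $q=1$ & Algorithm~\ref{alg} & $\max\big\{1,\frac{1+1/s-1/b}{c+1/b}\big\}$\\ \hline
\end{tabular}
\end{center}
Kim et al.\ \cite{kim} obtain $\chi=1$ for learned neural features, under a two-sided link condition and maximal smoothness of the operator. The authors of \cite{meunier} ask whether fixed kernel features can achieve $\chi=1$, and the authors of \cite{baquet} ask for lower bounds that depend on both sample sizes. We answer both questions. These two papers also treat settings that we do not, including $h$ outside the RKHS, severe ill-posedness, and $L^2$ rates without identification.

The classical lower bounds \cite{hall,chenreiss} already hold when the operator is known. They account for the first term of \eqref{new} when $n\geq m$. Han, Lane and Sokullu \cite{han} extend them to operators whose spectrum drifts to zero with the sample size. Our second term has a different origin: it is present at a fixed rate of spectral decay, and it arises because the singular functions are unknown.

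Using a first stage fitted on separate data as an instrument is the unbiased split-sample estimator of Angrist and Krueger \cite{ak}, a relative of jackknife IV \cite{aik}. Algorithm~\ref{alg} is a regularized RKHS version of their idea. Jackknife estimators for nonparametric $h$ and discrete $Z$ are developed in \cite{bibaut,vdl}, and the many-instrument bias with unpaired samples is studied in \cite{schur}. In linear models it is known that instrument strength should be compared with the square root of the number of instruments \cite{chao,mikusheva}. The second term of \eqref{new} is a nonparametric counterpart of that threshold. Our lower bound combines Assouad's method with mixtures over random signs, as used for functionals in \cite{birge,robins}.

\section{Problem setting and definitions}

\textbf{Instrumental variable:} Let $(X,Y,Z)$ have distribution $\rho$ on $\mathcal{X}\times\mathbb{R}\times\mathcal{Z}$. Let $k_{\mathcal X},k_{\mathcal Z}$ be kernels with RKHSs $\HX,\HZ$ and feature maps $\psi,\phi$.
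\begin{hypothesis}\label{h:iv}
$Y=h(X)+e$ with $h\in\HX$ and $\E[e|Z]=0$.
\end{hypothesis}
\begin{hypothesis}\label{h:bd}
$\mathcal X$ and $\mathcal Z$ are Polish, the kernels are continuous and bounded by $1$, and $|Y|\leq1$.
\end{hypothesis}
The bounds equal $1$ after rescaling. We observe $n$ i.i.d.\ copies of $(X,Z)$ and, independently, $m$ i.i.d.\ copies $(\tilde y_i,\tilde z_i)$ of $(Y,Z)$. A single sample of triples can be split into this form.

\textbf{RKHS model:} The conditional mean embedding is $\mu(z)=\E[\psi(X)|Z=z]$. Define
$$
A:\HX\to L^2(\rho_{\mathcal Z}),\quad Af=\E[f(X)|Z=\cdot\,],\qquad T=A^*A=\E[\mu(Z)\otimes\mu(Z)].
$$
With $\mathcal E(f)=\E(Y-Af(Z))^2$, the excess error of \cite{ssg} is $\mathcal E(f)-\mathcal E(h)=\|T^{1/2}(f-h)\|^2$. We study the losses $\|T^{\theta/2}(f-h)\|^2$ for all $\theta\in[0,1]$. Let $C_X=\E[\psi(X)\otimes\psi(X)]$. If the link condition $C_X^{1/\theta}\preceq CT$ holds, then by the L\"owner--Heinz inequality this loss dominates $\|f-h\|^2_{L^2(\rho_{\mathcal X})}$ up to a constant.

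We write $\|\cdot\|$ for Hilbert space and operator norms and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constants and exponents in the hypotheses. Between operators, $\asymp$ refers to the order $\preceq$.

\section{Learning problem and algorithm}\label{sec:alg}

Discard one observation if $n$ is odd, and set $n_1=n/2$. Divide the first sample into halves $(x_i,z_i)$ and $(\bar x_i,\bar z_i)$.

\subsection{Stage 1}

We run stage 1 of \cite{ssg} on the first half:
$$
\hat E=(\mathbf T_1+\lambda)^{-1}\mathbf C,\qquad
\mathbf T_1=\frac1{n_1}\sum_i\phi(z_i)\otimes\phi(z_i),\qquad
\mathbf C=\frac1{n_1}\sum_i\phi(z_i)\otimes\psi(x_i).
$$
The estimated embedding is $\hat\mu(z)=\hat E^*\phi(z)$.

\subsection{Stage 2}

KIV regresses $Y$ on $\hat\mu(Z)$, which is justified only to the extent that $\hat\mu\approx\mu$. In contrast, the equation $\E[\hat\mu(Z)h(X)]=\E[\hat\mu(Z)Y]$ holds exactly for a fresh observation, whatever $\hat\mu$ may be. We estimate its two sides from the two unused samples and regularize:
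\begin{equation}\label{est}
\hat h=(\hat E^*\bar{\mathbf C}+\xi)^{-1}\hat E^*\mathbf g,\qquad
\bar{\mathbf C}=\frac1{n_1}\sum_i\phi(\bar z_i)\otimes\psi(\bar x_i),\qquad
\mathbf g=\frac1m\sum_i\phi(\tilde z_i)\tilde y_i.
\end{equation}
We show below that the inverse exists with high probability. If it does not, set $\hat h=0$.

\subsection{Algorithm}

The two stages collapse into one linear system; see Appendix~\ref{a:alg}.
\begin{algorithm}\label{alg}
With $K$ denoting the kernel matrices between the indicated samples,
$$
\hat\alpha=\Big[\tfrac1{n_1}K_{Z\bar Z}K_{\bar XX}+\xi(K_{ZZ}+n_1\lambda I)\Big]^{-1}\tfrac1mK_{Z\tilde Z}\,\tilde y,\qquad \hat h(x)=\hat\alpha'K_{Xx}.
$$
\end{algorithm}

\section{Consistency}\label{sec:cons}

\subsection{Stage 1}

\textbf{Integral operators:} Let $S^*:\HZ\to L^2(\rho_{\mathcal Z})$ be the inclusion. Put $T_1=SS^*=\E[\phi(Z)\otimes\phi(Z)]$ and $L=S^*S$. Then $\E\mathbf C=SA$, and the population version of $\hat E$ is $E_\lambda=(T_1+\lambda)^{-1}SA$.

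\textbf{Assumptions:} The next two hypotheses concern only the distribution of $(X,Z)$.
\begin{hypothesis}\label{h:1}
Fix $c_1>0$ and $0<p\leq\min(1,c_1)$, and put $s=c_1/p\geq1$.
\begin{enumerate}
\item $A=L^{c_1/2}G_1$ for an operator with $\|G_1\|^2\leq\zeta_1$.
\item For $\lambda\in(0,1]$, the variable $\|(T_1+\lambda)^{-1/2}\phi(Z)\|^2$ has mean at most $D\lambda^{-p}$ and is a.s.\ at most $D\lambda^{-c_1}$.
\end{enumerate}
\end{hypothesis}
\begin{hypothesis}\label{h:cap}
Fix $b\in(1,\infty)$ and $q\in(0,1]$.
\begin{enumerate}
\item The eigenvalues of $T$ satisfy $\lambda_k(T)\leq\beta k^{-b}$.
\item For $\xi\in(0,1]$, $\|(T+\xi)^{-1/2}\psi(X)\|^2\leq D\xi^{-q}$ a.s.
\end{enumerate}
\end{hypothesis}
The second part of each hypothesis holds automatically when $p=q=1$ and $c_1\geq1$. Smaller $p$ and $q$ describe easier problems. Values $c_1<1$ allow $Af$ to lie outside $\HZ$.

\textbf{Estimation and convergence:} Given $\xi\in(0,1]$, set $\lambda=\xi^{1/c_1}$ and
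$$
\Lambda=(T_1+\lambda)^{1/2},\qquad B=(T+\xi)^{1/2},\qquad F=\Lambda E_\lambda B^{-1},\qquad \hat F=\Lambda\hat EB^{-1}.
$$
For a confidence parameter $\ell\geq1$, define
$$
\cN=\xi^{-1/b}+\frac{\xi^{-q-1/s}}{n},\qquad \varepsilon=\ell^2\sqrt{\frac{\cN\ln(e/\xi)}{n\xi}}.
$$
The first term of $\cN$ is the usual effective dimension. The second is the contribution of stage 1 noise.
\begin{theorem}\label{t:1}
Assume Hypotheses \ref{h:bd}--\ref{h:cap}. There is a constant $\varepsilon_0\in(0,1]$ such that if $\varepsilon\leq\varepsilon_0$, then with probability at least $1-6e^{-\ell}$,
$$
\|\hat F\|_2\leq C\ell\sqrt{\cN},\qquad \|(\hat F-F)^*F\|\leq C\varepsilon.
$$
\end{theorem}
The theorem controls the size of the learned instrument and its correlation with the ideal one. It does not assert that $\hat F-F$ is small, and stage 2 will not need this.

\subsection{Stage 2}

\textbf{Assumptions:} We use the range condition of \cite{cdv,ssg}.
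\begin{hypothesis}\label{h:src}
For some $c\in(1,2]$, $h=T^{(c-1)/2}G$ with $\|G\|^2\leq\zeta$.
\end{hypothesis}
By the \emph{original class} we mean the distributions satisfying Hypotheses 1--9 of \cite{ssg}, with $b<\infty$ and with the linear stage 2 kernel used by their algorithm. That kernel has their most favorable H\"older exponent, $\iota=1$. In our notation, this is the case $p=q=1$, $c_1\in(1,2]$ of Hypotheses \ref{h:iv}--\ref{h:src}, with three further restrictions: $k_{\mathcal X}$ is characteristic, $\|G_1\|_2^2\leq\zeta_1$, and $\lambda_k(T)\geq\alpha k^{-b}$. The class is empty unless $b>c_1+1$. Appendix~\ref{a:class} verifies these statements.

\textbf{Estimation and convergence:} We first give a finite sample bound.
\begin{theorem}\label{t:2}
Assume Hypotheses \ref{h:iv}--\ref{h:src}. There is a constant $\varepsilon_1>0$ such that if $\varepsilon\leq\varepsilon_1$ and $m\xi\geq1$, then with probability at least $1-12e^{-\ell}$,
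$$
\|(T+\xi)^{1/2}(\hat h-h)\|^2\leq C\Big(\xi^c+\ell^4\frac{\cN}{N}\Big).
$$
\end{theorem}
Balancing the terms leads to
$$
\xi_*=\max\Big\{N^{-\frac1{c+1/b}},\ (nN)^{-\frac1{c+q+1/s}}\Big\}.
$$
Our main result is the following pair of theorems.
\begin{theorem}[Upper bound]\label{t:rate}
Assume Hypotheses \ref{h:iv}--\ref{h:src}. Run Algorithm~\ref{alg} with $\xi=\xi_*$ and $\lambda=\xi_*^{1/c_1}$. For each $\ell\geq1$ there is $N_0$, depending only on $\ell$ and the constants in the hypotheses, such that for $N\geq N_0$, with probability at least $1-12e^{-\ell}$,
$$
\|T^{\theta/2}(\hat h-h)\|^2\leq C\ell^4\,\xi_*^{\,c-1+\theta}\qquad\text{for all }\theta\in[0,1].
$$
In particular, $\mathcal E(\hat h)-\mathcal E(h)=O_p\big(N^{-\frac{bc}{bc+1}}+(nN)^{-\frac{c}{c+q+1/s}}\big)$.
\end{theorem}
\begin{theorem}[Lower bound]\label{t:low}
Fix exponents as in Hypotheses \ref{h:1}--\ref{h:src} that satisfy one of the following:
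\begin{enumerate}
\item[(a)] $q=1$ and $b>s+1$;
\item[(b)] $p<1$, $b\geq s$, and $q=1-(\gamma-1)/b$ for some $\gamma\in(1,b-1)$.
\end{enumerate}
There are kernels, with $k_{\mathcal X}$ characteristic, and positive constants $\zeta_1,\zeta,D,\alpha,\beta,c_0,N_0$, none depending on $(n,m)$, such that for $N\geq N_0$ and $\theta\in[0,1]$,
$$
\inf_{\check h}\sup_\rho\ \mathbb P_\rho\Big(\|T^{\theta/2}(\check h-h)\|^2\geq c_0\,\xi_*^{\,c-1+\theta}\Big)\geq\frac18.
$$
The infimum is over all $\HX$-valued estimators. The supremum is over $\rho$ satisfying Hypotheses \ref{h:iv}--\ref{h:src} with $T$ injective and $\lambda_k(T)\geq\alpha k^{-b}$. It may be further restricted by $\|G_1\|_2^2\leq\zeta_1$ in case (a), and by the link condition $T\asymp C_X^{b/\gamma}$ in case (b). If $m\leq n$, the bound remains true when the second sample consists of triples $(X,Y,Z)$.
\end{theorem}
Case (a) covers all exponents for which the original class is nonempty, which proves \eqref{new}. Case (b) shows that the second term persists under a two-sided link condition. Comparing $\xi_*$ with $m^{-1/(c+1/b)}$ gives the efficient ratio of sample sizes.
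\begin{corollary}\label{c:ratio}
In either case of Theorem~\ref{t:low}, the rate $m^{-bc/(bc+1)}$ is uniformly attainable if and only if
$$
n\gtrsim m^{\chi_*},\qquad \chi_*=\max\Big\{1,\frac{q+1/s-1/b}{c+1/b}\Big\}.
$$
One always has $\chi_*<2$, and $\chi_*=1$ if and only if $q+1/s\leq c+2/b$.
\end{corollary}
Much of the improvement over \eqref{old} is available without changing the algorithm. Let $\hat h_{\rm KIV}$ be the estimator of \cite{ssg}. It computes $\hat\mu$ from all $n$ pairs and minimizes $\frac1m\sum_i(\tilde y_i-\langle f,\hat\mu(\tilde z_i)\rangle)^2+\xi\|f\|^2$.
\begin{theorem}\label{t:kiv}
Assume Hypotheses \ref{h:iv}--\ref{h:src} with $c_1\in[1,2]$ and $\|G_1\|_2^2\leq\zeta_1$. Choose
$$
\xi=\max\Big\{N^{-\frac1{c+1/b}},\ n^{-\frac1{(c+1)/2+c/s}}\Big\},\qquad\lambda=\xi^{c/c_1}.
$$
Then $\|T^{\theta/2}(\hat h_{\rm KIV}-h)\|^2=O_p(\xi^{c-1+\theta})$ for $\theta\in[0,1]$ as $N\to\infty$. In particular, KIV has excess error $O_p(m^{-bc/(bc+1)})$ with $n\asymp m$ whenever $c/s\leq(c-1)/2+1/b$.
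\end{theorem}

\section{Examples}

\textbf{The original class:} Take $(b,c,c_1)=(4,2,2)$. To reach the rate $m^{-8/9}$, bound \eqref{old} needs $n=m^4$. Theorem~\ref{t:kiv} needs $n=m^{10/9}$, and Theorem~\ref{t:rate} needs $n=m$. For $(b,c,c_1)=(20,6/5,2)$, on the other hand, every estimator needs $n\gtrsim m^{29/25}$. The asymmetric sample splitting proposed in \cite{ssg} is therefore sometimes necessary, though to a much smaller degree.

\textbf{Sobolev classes:} Let $X$ and $Z$ each be uniform on the circle, and let $|\cdot|_r$ be the Sobolev norm of order $r$, in the wavelet form of Appendix~\ref{a:con}. Fix $\gamma>1$ and $a>1/2$, put $b=\gamma+2a$, and let $1<s\leq b$ and $\gamma/2<r\leq\gamma+a$. Consider the IV models with $|Y|\leq1$ and
$$
|h|_r\lesssim1,\qquad |Af|_0\asymp|f|_{-a},\qquad |Af|_{s/2}\lesssim|f|_{\gamma/2}.
$$
Thus $a$ is the degree of ill-posedness and $s$ measures smoothness in the instrument.
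\begin{corollary}\label{c:sob}
For suitable constants in the definition of this class, the minimax rate in probability for $\|\check h-h\|^2_{L^2}$ is
$$
N^{-\frac{2r}{2r+2a+1}}+(nN)^{-\frac{2r}{2r+4a+1+b/s}}.
$$
With one sample of $n$ triples the same formula holds with $N=n$.
\end{corollary}
So the classical rate $n^{-2r/(2r+2a+1)}$ of \cite{hall,chenreiss} is attainable on this class exactly when $b/s\leq2r+1$. Maximal smoothness, which here means $s=b$, is not needed. Some smoothness is: for $\gamma=s=2$, $r=3/2$ and $a=5$, the minimax rate is $n^{-1/5}$ rather than $n^{-3/14}$.

\section{Conclusion}

We have found the minimax rate of kernel IV regression in both sample sizes, together with an estimator that attains it by solving one linear system. As in \cite{ssg}, the regularization parameters depend on the exponents of the prior, and a data-driven choice remains to be analyzed. We also do not know whether Theorem~\ref{t:kiv} is sharp for unmodified KIV in the range where it falls short of the minimax rate.

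\appendix
\section{Appendix}

\subsection{Comparison of hypotheses}\label{a:class}

Let $S^*=UT_1^{1/2}$ be the polar decomposition. For $c_1\geq1$,
$$
S^*T_1^{(c_1-1)/2}=L^{c_1/2}U,\qquad L^{c_1/2}=S^*T_1^{(c_1-1)/2}U^*.
$$
Hence $A=L^{c_1/2}G_1$ with $\|G_1\|_2^2\leq\zeta_1$ if and only if
\begin{equation}\label{well}
A=S^*E,\qquad E=T_1^{(c_1-1)/2}G_1',\qquad\|G_1'\|_2^2\leq\zeta_1.
\end{equation}
These are Hypotheses 4 and 5 of \cite{ssg}. For the linear stage 2 kernel, their space $\mathcal H_\Omega$ is isometric to $\HX$, their Hypothesis 7 holds automatically, and their operator $T$ is ours.

Since $\tr L\leq1$, we have $\lambda_k(L)\leq1/k$. If $G_1$ is Hilbert--Schmidt, then $\lambda_k(G_1^*G_1)=o(1/k)$. The product inequality for singular values gives $\lambda_{2k-1}(T)\leq\lambda_k(L)^{c_1}\lambda_k(G_1^*G_1)=o(k^{-c_1-1})$. So $\lambda_k(T)\geq\alpha k^{-b}$ forces $b>c_1+1$.

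\subsection{Algorithm}\label{a:alg}

Let $\Psi\alpha=\sum_i\alpha_i\psi(x_i)$ and $R=(K_{ZZ}+n_1\lambda I)^{-1}$. The ridge formula gives $\hat E^*\phi(z)=\Psi RK_{Zz}$. Thus $\hat E^*\mathbf g=\Psi RK_{Z\tilde Z}\tilde y/m$ and $\hat E^*\bar{\mathbf C}=\Psi Q$, where $Qf=RK_{Z\bar Z}(f(\bar x_i))_i/n_1$. The operator $\Psi Q+\xi$ is invertible exactly when $Q\Psi+\xi$ is, and then $(\Psi Q+\xi)^{-1}\Psi=\Psi(Q\Psi+\xi)^{-1}$. Substituting $Q\Psi=RK_{Z\bar Z}K_{\bar XX}/n_1$ turns \eqref{est} into Algorithm~\ref{alg}.

\subsection{Stage 1: Lemmas}

\subsubsection{Probability}

We use two published inequalities. Throughout, $\ell\geq1$.
\begin{proposition}[Lemma 2 of \cite{smale}]\label{p:h}
Let $\eta_1,\dots,\eta_k$ be i.i.d.\ in a separable Hilbert space with $\|\eta_i\|\leq M$ and $\E\|\eta_i\|^2\leq\sigma^2$. With probability at least $1-2e^{-\ell}$,
$\|\frac1k\sum_i\eta_i-\E\eta_1\|\leq2M\ell/k+\sqrt{2\sigma^2\ell/k}$.
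\end{proposition}
\begin{proposition}[Theorem 27 of \cite{fischer}]\label{p:op}
Let $\Xi_1,\dots,\Xi_k$ be i.i.d.\ self-adjoint Hilbert--Schmidt operators on a separable Hilbert space with $\|\Xi_i\|\leq M$ and $\E\Xi_i^2\preceq V$, where $V$ has finite trace. Let $g=\ln(2e\tr V/\|V\|)$. For a universal $C$, with probability at least $1-2e^{-\ell}$,
$\|\frac1k\sum_i\Xi_i-\E\Xi_1\|\leq C(\ell Mg/k+\sqrt{\ell\|V\|g/k})$.
\end{proposition}
Suppose that $\Xi_i=v_i\otimes v_i$ with $\|v_i\|^2\leq M$ and $\E\Xi_i\preceq I$. Take $V=M(\E\Xi_1+u\otimes u)$ for a unit vector $u$. Then $M\leq\|V\|\leq2M$ and $\tr V\leq M(M+1)$. So with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{cov}
\Big\|\frac1k\sum_iv_i\otimes v_i-\E[v_1\otimes v_1]\Big\|\leq C(x+\sqrt x),\qquad x=\frac{\ell M\ln(2e(M+1))}{k}.
\end{equation}

Define $v(z)=\Lambda^{-1}\phi(z)$ and $w(x)=B^{-1}\psi(x)$, so that $F=\E[v(Z)\otimes w(X)]$. Since $\lambda=\xi^{1/c_1}$, Hypotheses \ref{h:bd}--\ref{h:cap} give
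\begin{equation}\label{vw}
\|v\|^2\leq D/\xi,\qquad\E\|v\|^2\leq D\xi^{-1/s},\qquad\E[v\otimes v]\preceq I,\qquad\|w\|^2\leq\min(\xi^{-1},D\xi^{-q}).
\end{equation}
The next bound does not involve the stage 1 dimension $\xi^{-1/s}$.
\begin{proposition}\label{p:proj}
Let $U:\HX\to\HZ$ be a fixed Hilbert--Schmidt operator. Let $(Z_i,\eta_i)_{i\leq k}$ be i.i.d., where $Z_i\sim\rho_{\mathcal Z}$ and $\eta_i$ lies in a separable Hilbert space with $\|\eta_i\|\leq M$. If $k\xi\geq1/2$, then with probability at least $1-2e^{-\ell}$,
$$
\Big\|U^*\Big(\frac1k\sum_iv(Z_i)\otimes\eta_i-\E[v(Z_1)\otimes\eta_1]\Big)\Big\|_2\leq\frac{C\ell M\|U\|_2}{\sqrt k}.
$$
\end{proposition}
\begin{proof}
By \eqref{vw}, the summand $(U^*v(Z_i))\otimes\eta_i$ has norm at most $M\|U\|_2\sqrt{2Dk}$. Its second moment is at most $M^2\tr(U^*\E[v\otimes v]U)\leq M^2\|U\|_2^2$. Apply Proposition~\ref{p:h}.
\end{proof}

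\subsubsection{Regression}

\begin{proposition}\label{p:pop}
$\|F\|\leq1$, $\|F\|_2^2\leq\tr[T(T+\xi)^{-1}]\leq C\xi^{-1/b}$, and $F^*F+\xi B^{-2}\succeq(2+\zeta_1)^{-1}I$.
\end{proposition}
\begin{proof}
We have $F^*F=B^{-1}T_\lambda B^{-1}$ with $T_\lambda=A^*L(L+\lambda)^{-1}A\preceq T$. This gives the first two claims, since $\sum_k\min(1,\beta k^{-b}/\xi)\leq C\xi^{-1/b}$. Considering $t\geq\lambda$ and $t<\lambda$ separately shows that $t^{c_1}\leq2t^{c_1}\frac t{t+\lambda}+\lambda^{c_1}$ for $t\geq0$. Apply this to $L$ and conjugate by $G_1$ to get $T\preceq2T_\lambda+\zeta_1\xi$. Therefore $B^2\preceq(2+\zeta_1)(T_\lambda+\xi)$, which is the last claim.
\end{proof}

\subsection{Stage 1: Theorems}

\begin{proof}[Proof of Theorem~\ref{t:1}]
Note that $\cN\geq1$, so $\varepsilon\leq1$ implies $n\xi\geq1$. Write
$$
\hat F=V(F+\Delta),\qquad V=\Lambda(\mathbf T_1+\lambda)^{-1}\Lambda,\qquad\Delta=\frac1{n_1}\sum_iv(z_i)\otimes w(x_i)-F.
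$$
We use three events, each of probability at least $1-2e^{-\ell}$.

First, $V^{-1}-I=\Lambda^{-1}(\mathbf T_1-T_1)\Lambda^{-1}$. By \eqref{cov} with $M=D/\xi$, its norm is at most $C\sqrt{\ell\ln(e/\xi)/(n\xi)}$, which is at most $1/2$ if $\varepsilon_0$ is small. Then
$$
\|V\|\leq2,\qquad\|V-I\|\leq C\sqrt{\ell\ln(e/\xi)/(n\xi)}.
$$
Second, Proposition~\ref{p:h} and \eqref{vw} give
$$
\|\Delta\|_2\leq C\ell\Big(\frac1{n\xi}+\sqrt{\xi^{-q-1/s}/n}\Big)\leq C\ell\sqrt{\cN}.
$$
With Proposition~\ref{p:pop} we get $\|F+\Delta\|_2\leq C\ell\sqrt\cN$, and the bound on $\|\hat F\|_2$ follows.

Third, Proposition~\ref{p:proj} with $U=F$ and $\eta_i=w(x_i)$ gives $\|F^*\Delta\|_2\leq C\ell\sqrt{\cN/(n\xi)}$. Both terms of
$$
(\hat F-F)^*F=(F+\Delta)^*(V-I)F+\Delta^*F
$$
therefore have norm at most $C\varepsilon$.
\end{proof}

\subsection{Stage 2: Theorems}

\begin{proof}[Proof of Theorem~\ref{t:2}]
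Take $\varepsilon_1\leq\varepsilon_0$. Condition on the first half sample, and suppose that the conclusions of Theorem~\ref{t:1} hold. Then $\hat F$ is fixed, and we may apply Proposition~\ref{p:proj} with $U=\hat F$ to the other two samples. We do so three times, at a total cost of $6e^{-\ell}$ in probability.

Let $\bar\Delta=\Lambda^{-1}\bar{\mathbf C}B^{-1}-F$. Taking $\eta_i=w(\bar x_i)$ gives $\|\hat F^*\bar\Delta\|\leq C\varepsilon$. Now
$$
\mathbf M:=B^{-1}(\hat E^*\bar{\mathbf C}+\xi)B^{-1}=(F^*F+\xi B^{-2})+(\hat F-F)^*F+\hat F^*\bar\Delta.
$$
By Proposition~\ref{p:pop}, if $\varepsilon_1$ is small then $\mathbf M$ is invertible and $\|\mathbf M^{-1}\|\leq2(2+\zeta_1)$. From \eqref{est},
\begin{equation}\label{err}
\mathbf MB(\hat h-h)=\hat F^*\Lambda^{-1}(\mathbf g-\bar{\mathbf C}h)-\xi B^{-1}h.
\end{equation}
By Hypothesis~\ref{h:iv}, $\mathbf g$ and $\bar{\mathbf C}h$ have the same mean. Also $|h(X)|\leq\|h\|\leq\sqrt\zeta$, because $\|T\|\leq1$. Taking $\eta_i=\tilde y_i$ and then $\eta_i=h(\bar x_i)$ bounds the first term on the right of \eqref{err} by $C\ell^2\sqrt{\cN/N}$. For the second term, $c\in(1,2]$ gives
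\begin{equation}\label{bias}
\xi\|B^{-1}h\|\leq\xi\sqrt\zeta\,\sup_{t\geq0}\frac{t^{(c-1)/2}}{(t+\xi)^{1/2}}\leq\sqrt\zeta\,\xi^{c/2}.
\end{equation}
Applying $\mathbf M^{-1}$ to \eqref{err} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
For $\xi=\xi_*$ we have $\cN/N\leq2\xi^c$. Hence $\varepsilon^2\leq2\ell^4\xi^{c-1}\ln(e/\xi)$, which tends to $0$ as $N\to\infty$. Also $m\xi\geq N^{1-1/(c+1/b)}\geq1$. So Theorem~\ref{t:2} gives $\|B(\hat h-h)\|^2\leq C\ell^4\xi^c$. Finally, $T^\theta\preceq\xi^{\theta-1}B^2$, because $t^\theta\xi^{1-\theta}\leq t+\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:kiv}]
In this proof $\mathbf T_1$ and $\hat E$ use all $n$ pairs, and $\Lambda$ and $B$ use the stated $\lambda$ and $\xi$. Let $E$ be as in \eqref{well}, so that $\mu(Z)=E^*\phi(Z)$ a.s. Put
$$
P=\Big(\frac1m\sum_i\phi(\tilde z_i)\otimes\phi(\tilde z_i)\Big)^{1/2},\qquad W=(\mathbf T_1+\lambda)^{-1},
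$$
$$
\mathbf U=\frac1n\sum_i\phi(z_i)\otimes(\psi(x_i)-\mu(z_i)),\qquad\mathbf u=\frac1m\sum_i\phi(\tilde z_i)(\tilde y_i-Ah(\tilde z_i)).
$$
Let $t=\xi^c\leq\min(\lambda,\xi)$. Since $Nt\geq\xi^{-1/b}$, inequality \eqref{cov} with $M=1/t$ shows that, with probability tending to one, both $\mathbf T_1+t$ and $P^2+t$ lie between $\frac12(T_1+t)$ and $\frac32(T_1+t)$. The same then holds with $\lambda$ in place of $t$. We work on this event, which depends only on the instruments. On it, $W\preceq2\Lambda^{-2}$ and $\|PW^{1/2}\|^2\leq3$.

Since $\hat E=E-\lambda WE+W\mathbf U$, we can write
$$
\hat A:=P\hat E=A_0-A_1+A_2,\qquad A_0=PE,\quad A_1=\lambda PWE,\quad A_2=PW\mathbf U.
$$
The three parts satisfy
\begin{align*}
\E\|A_0B^{-1}\|_2^2&=\tr[T(T+\xi)^{-1}]\lesssim\xi^{-1/b},\\
\|A_1\|_2^2&\leq6\lambda^2\|\Lambda^{-1}E\|_2^2\leq6\zeta_1\lambda^{c_1}=6\zeta_1\xi^c,\\
\|A_2\|_2^2&\leq6\|\Lambda^{-1}\mathbf U\|_2^2=O_p(\lambda^{-p}/n)=O_p(\xi^{(c+1)/2}).
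\end{align*}
The second line uses $c_1\in[1,2]$, and the third uses $\E\|\Lambda^{-1}\mathbf U\|_2^2\leq D\lambda^{-p}/n$. It follows that $\|\hat AB^{-1}\|_2^2$ and $\|(A_0-A_1)B^{-1}\|_2^2$ are $O_p(\xi^{-1/b})$.

Let $\hat B=(\hat A^*\hat A+\xi)^{1/2}$. We have $T=E^*T_1E\preceq2A_0^*A_0+\zeta_1t$ and $\|\hat A-A_0\|^2=O_p(\xi)$. Hence $\|B\hat B^{-1}\|=O_p(1)$. The normal equation is $\hat B^2\hat h_{\rm KIV}=\hat E^*\mathbf g$, and $\mathbf g=P^2Eh+\mathbf u$. Therefore
$$
\hat B^2(\hat h_{\rm KIV}-h)=\hat A^*A_1h+\hat E^*\mathbf u-(A_0-A_1)^*A_2h-A_2^*A_2h-\xi h.
$$
It suffices to show that $\hat B^{-1}$ applied to each term is $O_p(\xi^{c/2})$. For the first term, use $\|\hat B^{-1}\hat A^*\|\leq1$. For the others we may replace $\hat B^{-1}$ by $B^{-1}$.
\begin{enumerate}
\item Given the first sample and all instruments, $\mathbf u$ is centered with covariance $\preceq P^2/m$. So $B^{-1}\hat E^*\mathbf u$ has conditional second moment at most $\|\hat AB^{-1}\|_2^2/m=O_p(\xi^c)$.
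\item Given all instruments, $A_0-A_1$ is fixed, and $A_2h$ is centered with covariance $\preceq\zeta PW\mathbf T_1WP/n\preceq(3\zeta/n)I$. So $B^{-1}(A_0-A_1)^*A_2h$ has conditional second moment $O_p(\xi^{-1/b}/n)=O_p(\xi^c)$.
\item $\|B^{-1}A_2^*A_2h\|\leq\sqrt{\zeta/\xi}\,\|A_2\|^2=O_p(\xi^{c/2})$.
\item The last term is covered by \eqref{bias}.
\end{enumerate}
Thus $\|B(\hat h_{\rm KIV}-h)\|^2=O_p(\xi^c)$, and we conclude as for Theorem~\ref{t:rate}.
\end{proof}

\subsection{Lower bound: Lemmas}

In this subsection $\xi=\xi_*$ and $N$ is large. In case (a), fix any $\gamma\in(1,b-1)$; this is possible since $b>s+1\geq2$.

\subsubsection{Construction}\label{a:con}

\textbf{Kernels:} Let $\varphi_0=1,\varphi_1,\varphi_2,\dots$ be the orthonormal basis of periodized continuous Daubechies wavelets on the circle $\mathbb T=\mathbb R/\mathbb Z$ \cite[Section 9.3]{daub}. Level $l\geq0$ consists of the indices $2^l\leq i<2^{l+1}$. Write $l(i)$ for the level of $i$, with $l(0)=0$. The wavelets of level $l$ are translates of one another by multiples of $2^{-l}$. They are supported on arcs of length $O(2^{-l})$, and the sum of their absolute values is $O(2^{l/2})$ uniformly. The span of the basis is dense in $C(\mathbb T)$. Put $|f|_r^2=\sum_i2^{2rl(i)}\langle f,\varphi_i\rangle_{L^2}^2$.

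For $t>1$ let
$$
k_t(x,x')=\kappa_t\sum_i2^{-tl(i)}\varphi_i(x)\varphi_i(x'),
$$
where $\kappa_t>0$ is chosen so that $k_t\leq1$. This kernel is continuous and characteristic. Take $k_{\mathcal X}=k_\gamma$. With $\omega_i=\kappa_\gamma2^{-\gamma l(i)}$, the functions $e_i=\sqrt{\omega_i}\varphi_i$ form an orthonormal basis of $\HX$.

Choose a level $l'$ with $2^{l'}\asymp\xi^{-1/s}$. If $p<1$, take $k_{\mathcal Z}=k_{1/p}$, let $Z$ be uniform, and put $s'=s$. Hypothesis \ref{h:1}.2 holds because
\begin{equation}\label{capz}
\|(T_1+\lambda)^{-1/2}\phi(z)\|^2\lesssim1+\sum_l2^l\min(1,2^{-l/p}/\lambda)\lesssim\lambda^{-p}.
\end{equation}
If $p=1$, we are in case (a) and Hypothesis \ref{h:1}.2 is automatic. Pick $t>1$ such that $s':=tc_1<b-1$. Let $\mathcal Z=\mathbb N\times\mathbb T$, with zero kernel between different copies of $\mathbb T$. On copy $j$ use a wavelet kernel with weights $\kappa2^{-tl}$, except that level $j$ has weight $\kappa2^{-j}$. One constant $\kappa$ makes all these kernels at most $1$, so $k_{\mathcal Z}$ does not depend on $(n,m)$. Let $Z$ be uniform on copy $l'$, which we identify with $\mathbb T$.

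In both cases the wavelets of level $l$ are eigenfunctions of $L$ with a common eigenvalue $\nu_l$, the constant function has eigenvalue of order one, and
\begin{equation}\label{nu}
\nu_l^{-c_1}\lesssim2^{s'l}\ \text{ for all }l,\qquad\nu_{l'}^{-c_1}\asymp\xi^{-1}.
\end{equation}

\textbf{Stage 1 distribution:} We use densities of $(X,Z)$ of the form
\begin{equation}\label{dens}
1+\sum_{i\geq1}\sqrt{d_i/\omega_i}\,\varphi_i(x)u_i(z),\qquad\int u_i=0.
\end{equation}
Both marginals are uniform. The conditional expectation operator of \eqref{dens} is $A_\circ e_i=\sqrt{d_i}u_i$, where $d_0=\omega_0$ and $u_0=1$.

The default values for $i$ in level $l$ are
$$
d_i=\eta^22^{-bl},\qquad u_i=2^{-l/2}\sum_jH_{ij}\varphi_j.
$$
Here $\eta>0$ is a small constant, $j$ runs over the second half of level $l+1$, and $H$ is a Hadamard matrix of order $2^l$. These $u_i$ are orthonormal and uniformly bounded.

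Fix an index $i_*\geq1$ whose wavelet is supported in an arc $O$ of length $1/4$. Choose a set $\cJ$ of $J\asymp\xi^{-1/s}$ indices in the first half of level $l'$ whose supporting arcs are disjoint. We call these arcs \emph{cells}. We now select a set $\cI$ of $K$ indices in one level, whose wavelets vanish on $O$.
\begin{enumerate}
\item[(i)] If $\xi=N^{-1/(c+1/b)}$, take $K\asymp2^l$ such indices in a level $l$ with $2^l\asymp\xi^{-1/b}$. Keep all default values.
\item[(ii)] Otherwise $\xi=(nN)^{-1/(c+q+1/s)}$. In case (b), take $\cI$ as in (i). In case (a), let $\cI$ consist of one fixed index $i$, and lower $d_i$ to $\xi$. In both cases, for $i\in\cI$, replace $u_i$ by
$$
u_i=J^{-1/2}\sum_{j\in\cJ}\sigma_{ij}\varphi_j,\qquad\sigma\in\{\pm1\}^{\cI\times\cJ}.
$$
These functions are uniformly bounded and orthogonal to all default $u_i$.
\end{enumerate}
Always $d_i\asymp\xi$ for $i\in\cI$ and $K\lesssim\xi^{-1/b}$. In regime (ii), in both cases,
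\begin{equation}\label{Kw}
K\omega_i\asymp\xi^{1-q}\qquad(i\in\cI).
\end{equation}

\textbf{Structural function:} For $\tau\in\{\pm1\}^\cI$ and a small constant $\delta_0\in(0,1]$, put
$$
\delta^2=\delta_0^2\,\xi^{c-1}/K,\qquad h_\tau=\delta\sum_{i\in\cI}\tau_ie_i,\qquad f_\tau=A_\circ h_\tau.
$$
Then $\|f_\tau\|_\infty\lesssim\sqrt{K\xi^c}\to0$. Let $Y\in\{\pm1\}$ be independent of $X$ given $Z$. We place the information about $\tau$ in the smaller sample.
\begin{itemize}
\item If $m\leq n$, use the density \eqref{dens}, set $\E[Y|Z]=f_\tau(Z)$, and let $h=h_\tau$. Here $A=A_\circ$.
\item If $n<m$, subtract $\omega_{i_*}^{-1/2}\varphi_{i_*}(x)f_\tau(z)$ from \eqref{dens}, set $\E[Y|Z]=\sqrt{d_{i_*}}u_{i_*}(Z)$, and let $h=e_{i_*}+h_\tau$. The marginals remain uniform, and $A=A_\circ R$ with $Rf=f-\langle f,e_{i_*}\rangle h_\tau$. Note that $Rh=e_{i_*}$.
\end{itemize}
In both designs $Ah=\E[Y|Z]$. The sum in \eqref{dens} is bounded by $C\eta\sum_l2^{-l(b-\gamma-1)/2}$, which is finite since $\gamma<b-1$. Fix $\eta$ so small that, for large $N$ and all $(\sigma,\tau)$, the density of $(X,Z)$ lies in $[1/2,3/2]$ and $|\E[Y|Z]|\leq1/2$. We obtain distributions $\rho_{\sigma,\tau}$ satisfying Hypotheses \ref{h:iv} and \ref{h:bd}. Implicit constants below may depend on $\eta$ but not on $\delta_0$.

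Give $(\sigma,\tau)$ the uniform prior. Call $\sigma$ \emph{regular} if $\|\sigma\sigma'/J-I\|\leq1/2$. In regime (i) there is no $\sigma$, and the condition is vacuous.

\begin{proposition}\label{p:mem}
The prior probability that $\sigma$ is regular tends to one. For regular $\sigma$, we have $T\asymp\Sigma:=\sum_id_i\,e_i\otimes e_i$, and $\rho_{\sigma,\tau}$ belongs to the class in Theorem~\ref{t:low}.
\end{proposition}
\begin{proof}
In regime (ii), $\xi^{-(c+q+1/s)}=nN\geq N^2\geq\xi^{-2c-2/b}$. Hence
$$
\E\|\sigma\sigma'/J-I\|_2^2\leq K^2/J\lesssim\xi^{1/s-2/b}\leq\xi^{c-q}\to0.
$$
This proves the first claim.

For regular $\sigma$, the Gram matrix of $(u_i)_{i\geq0}$ lies between $\frac12I$ and $\frac32I$, so $A_\circ^*A_\circ\asymp\Sigma$. Since $d_{i_*}\asymp1$,
$$
\|\Sigma^{1/2}(Rf-f)\|=|\langle f,e_{i_*}\rangle|\,\|\Sigma^{1/2}h_\tau\|\lesssim\xi^{c/2}\|\Sigma^{1/2}f\|.
$$
So $T\asymp\Sigma$ in both designs, and $T$ is injective. The default values satisfy $d_i\asymp(i+1)^{-b}$, and at most one of them has been lowered. By interlacing, $\lambda_k(T)\asymp k^{-b}$.

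Next, $\sum_id_i^{1-c}\langle h,e_i\rangle^2\lesssim1+K\delta^2\xi^{1-c}\lesssim1$. Since $c-1\leq1$, the L\"owner--Heinz inequality gives $\Sigma^{c-1}\preceq CT^{c-1}$. By Douglas' factorization lemma, $\Sigma^{(c-1)/2}=T^{(c-1)/2}Q$ with $\|Q\|\lesssim1$. This proves Hypothesis~\ref{h:src}.

Each $u_i$ is an eigenfunction of $L$, so $L^{-c_1/2}A_\circ e_i=g_iu_i$ for scalars $g_i$. By \eqref{nu}, $g_i^2\lesssim2^{-(b-s')l(i)}$ for default indices and $g_i^2\lesssim1$ for modified ones. Thus $L^{-c_1/2}A_\circ$ has bounded operator norm. In case (a), $b>s'+1$ and at most one index is modified, so its Hilbert--Schmidt norm is bounded too. As $\|R\|\leq2$, the same bounds hold for $G_1=L^{-c_1/2}A$.

Hypothesis \ref{h:cap}.2 is automatic in case (a). In case (b), $C_X=\sum_i\omega_ie_i\otimes e_i$, so $T\asymp C_X^{b/\gamma}$. For $t\in(0,1]$,
\begin{equation}\label{capx}
\|(T+t)^{-1/2}\psi(x)\|^2\lesssim\sum_i\frac{e_i(x)^2}{d_i+t}\lesssim\sum_l\frac{2^{(1-\gamma)l}}{2^{-bl}+t}\lesssim t^{-q},
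\end{equation}
where we split the last sum at $2^l=t^{-1/b}$.
\end{proof}

\subsubsection{Testing}

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and total variation is at most $H$.
\begin{proposition}\label{p:hel}
Let $P_\pm$ and $Q_\pm$ be probability measures, and let $M_\tau=\frac12\sum_{\sigma=\pm1}P_\sigma\otimes Q_{\tau\sigma}$ for $\tau=\pm1$. Then $H^2(M_+,M_-)\leq2H^2(P_+,P_-)H^2(Q_+,Q_-)$.
\end{proposition}
\begin{proof}
Let $\Gamma(P,Q)=\int(dP-dQ)^2/(dP+dQ)$, so that $H^2\leq\Gamma\leq2H^2$. We have $M_+\pm M_-=\frac12(P_+\pm P_-)\otimes(Q_+\pm Q_-)$. Hence $\Gamma(M_+,M_-)=\frac12\Gamma(P_+,P_-)\Gamma(Q_+,Q_-)$.
\end{proof}

\begin{proposition}\label{p:test}
If $\delta_0$ is a small enough constant, then for each $i\in\cI$, every estimator of $\tau_i$ errs with probability at least $1/4$ under the prior. For $m\leq n$ this remains true if the second sample consists of triples.
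\end{proposition}
\begin{proof}
We reveal side information that is independent of $\tau_i$. It suffices to show that the conditional laws of the data under $\tau_i=\pm1$ have expected $H^2$ at most $1/4$, since their expected total variation is then at most $1/2$. All single-observation densities are bounded below, so for one observation $H^2$ is at most a constant times the squared $L^2$ distance.

\emph{Regime (i).} Reveal the other coordinates of $\tau$. Flipping $\tau_i$ changes the law of only $N$ observations, each by $H^2\lesssim\delta^2\xi$. In total, $H^2\lesssim\delta_0^2N\xi^c/K\asymp\delta_0^2$.

\emph{Regime (ii).} Reveal the other coordinates of $\tau$, the other rows of $\sigma$, and all instruments. If $n<m$, also reveal which inputs fall in $O$. The wavelet $\varphi_{i_*}$ and the wavelets indexed by $\cI$ all integrate to zero over $O$. So $\mathbb P(X\in O|Z)$ does not depend on $(\sigma,\tau)$, and it lies in $[1/8,3/8]$. The revealed information is therefore independent of $\tau_i$ and $(\sigma_{ij})_{j\in\cJ}$.

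Condition on this information and on $\tau_i$. Different cells are then independent. Observations whose instrument lies in no cell have a fixed law, as do all outputs when $n<m$. The remaining observations with instrument in cell $j$ form two groups, which are independent given $\sigma_{ij}$.
\begin{enumerate}
\item The first group has a law that depends only on $\sigma_{ij}$. It consists of all inputs if $m\leq n$, and of the inputs outside $O$ if $n<m$. Flipping the sign changes the law of each member by $H^2\lesssim\xi/\omega_i$.
\item The second group has a law that depends only on $\tau_i\sigma_{ij}$. It consists of the outputs if $m\leq n$, and of the inputs in $O$ if $n<m$. Flipping the sign changes the law of each member by $H^2\lesssim\delta^2\xi$.
\end{enumerate}
For $n<m$, this uses the fact that $\varphi_i$ vanishes on $O$ and $\varphi_{i_*}$ vanishes off $O$.

Let $n_j$ and $m_j$ be the sizes of the groups. Each cell has probability $O(1/J)$, and $n_jm_j$ counts pairs of distinct observations. So $\E[n_jm_j]\lesssim nN/J^2$. With triples, an observation can belong to both groups, which adds $O(m/J)$. This is absorbed in the same bound, because $J\lesssim\xi^{-1}\leq n$. By Proposition~\ref{p:hel}, subadditivity and \eqref{Kw},
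$$
\E H^2\lesssim\sum_{j\in\cJ}\E[n_jm_j]\,\frac{\xi}{\omega_i}\,\delta^2\xi
\lesssim\delta_0^2\,\frac{nN\xi^{c+1}}{JK\omega_i}
\asymp\delta_0^2\,nN\xi^{c+q+1/s}=\delta_0^2.
$$
In both regimes a small constant $\delta_0$ suffices.
\end{proof}

\subsection{Lower bound: Theorems}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Given $\check h$, estimate $\tau_i$ by the sign of $\langle\check h,e_i\rangle$, and let $K'\leq K$ be the number of errors. By Proposition~\ref{p:test}, $\E K'\geq K/4$, so $\mathbb P(K'\geq K/8)\geq1/7$. By Proposition~\ref{p:mem}, for large $N$ the event that $K'\geq K/8$ and $\sigma$ is regular has probability at least $1/8$. Hence there is a pair $(\sigma,\tau)$, with $\sigma$ regular, under which $K'\geq K/8$ with probability at least $1/8$. The distribution $\rho_{\sigma,\tau}$ belongs to the class. Since $T\asymp\Sigma$ and $\langle h,e_i\rangle=\delta\tau_i$ for $i\in\cI$, the L\"owner--Heinz inequality gives, on that event,
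$$
\|T^{\theta/2}(\check h-h)\|^2\gtrsim\sum_{i\in\cI}d_i^\theta\langle\check h-h,e_i\rangle^2\gtrsim\xi^\theta\delta^2K'\geq\frac{\delta_0^2}8\,\xi^{c-1+\theta}.
$$
This is the claimed bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:sob}]
Take $k_{\mathcal X}=k_\gamma$ and $k_{\mathcal Z}=k_s$, with
$$
c_1=1,\qquad p=1/s,\qquad q=1-(\gamma-1)/b,\qquad c=1+(2r-\gamma)/b,\qquad\theta=\gamma/b.
$$
The condition $|Af|_0\asymp|f|_{-a}$ says that $T\asymp C_X^{b/\gamma}$. Given this, the L\"owner--Heinz inequality and Douglas' lemma show that $|h|_r\lesssim1$ is equivalent to Hypothesis~\ref{h:src}, and that $\|T^{\theta/2}f\|\asymp\|f\|_{L^2}$. The condition $|Af|_{s/2}\lesssim|f|_{\gamma/2}$ is Hypothesis \ref{h:1}.1. The capacity conditions follow from $T\asymp C_X^{b/\gamma}$, \eqref{capz} and \eqref{capx}.

Theorems \ref{t:rate} and \ref{t:low}(b) therefore give the rate $\xi_*^{2r/b}$. The lower bound extends to $L^2$-valued estimators, since its proof uses only their wavelet coefficients in $\cI$. It remains to note that $b(c+1/b)=2r+2a+1$ and $b(c+q+1/s)=2r+4a+1+b/s$. For a single sample of triples, split it in two for the upper bound, and use the last sentence of Theorem~\ref{t:low} with $m=n$ for the lower bound.
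\end{proof}

\end{document}
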